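\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm,nohead]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}
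\title{Optimization over star-shaped sets with membership oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimization over a subset of $\R^n$ that is star-shaped about an unknown center and is given by a membership oracle. Minimizing a linear function over such a set requires exponentially many queries, and so does minimizing it over the kernel, the set of all centers. We prove that a feasible point whose value lies between these two minima, up to $\eps$, can be found in randomized polynomial time. If the set contains a known ball of radius $r\ge\eps$ and lies in a known ball of radius $R$, then $\tO(n^3\log^3(R/\eps))$ queries suffice, even when the kernel is a single point. It follows that a star-convex function can be globally minimized over a star-shaped set with the same center, with no continuity assumption, and that the feasibility problem for star-shaped sets with a common center can be solved to accuracy $\eps$, both in time polynomial in $n$ and $\log(1/\eps)$. Deterministic algorithms need exponentially many queries.
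\end{abstract}

\section{Introduction}

A basic theorem of convex optimization states that membership tests are enough. Given a ball inside a convex body and an oracle that decides whether a point belongs to the body, one can minimize a convex function over it in polynomial time \cite{GLS}, and $\tO(n^2)$ queries suffice \cite{LSV}. Convexity of the \emph{objective} has been successfully relaxed to the star-convexity of Nesterov and Polyak \cite{NP}. Lee and Valiant \cite{LV} minimize measurable star-convex functions on $\R^n$ in polynomial time, provided that they are bounded on a large ball. For smooth star-convex functions there are accelerated methods without constraints \cite{HSS} and with convex constraints \cite{MR}, and D\'iaz Mill\'an, Ferreira and Ugon \cite{DFU} proved that the Frank--Wolfe algorithm keeps its $\cO(1/k)$ rate over compact convex sets.

The corresponding relaxation of the \emph{feasible set} has looked much less promising. Chandrasekaran, Dadush and Vempala \cite{CDV} showed that linear optimization over star-shaped bodies is NP-hard. They also gave a sampling algorithm, whose cost is polynomial in the ratio between the volumes of the body and of its kernel. This ratio is infinite when the center is unique. Radial methods \cite{Grimmer} accept star-shaped constraints, but they must be given a center.

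In this work we consider star-shaped sets whose center is unknown. Two features of \cite{DFU} suggest what to ask for. First, its analysis uses the linear oracle only to obtain a feasible point that is at least as good as the center, and the NP-hardness result says nothing about this weaker task. Second, \cite[Example~3.7]{DFU} shows that a weighted sum of squared distances to star-shaped sets with a common center is star-convex. This suggests that the feasibility problem for such sets is tractable, although the function is nonsmooth and, as we shall see, cannot even be evaluated efficiently.

We solve both problems in polynomial time from membership queries (Theorem~\ref{th:main}). For a compact star-shaped set $\cC\subset B(0,R)$ containing a known ball of radius $r$, and a unit vector $c$, our algorithm finds with high probability a point $\hat x\in\cC$ such that
\begin{equation}\label{eq:sandwich}
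 \min_{x\in\cC}c^\top x\;\le\;c^\top\hat x\;\le\;\min_{x\in\ker\cC}c^\top x+\eps ,
\end{equation}
using $\tO(n^3\log^3(R/\min\{r,\eps\}))$ queries. Each of the two minima in \eqref{eq:sandwich} needs $e^{\Omega(n)}$ queries to approximate, and a deterministic algorithm needs $e^{\Omega(n)}$ queries to find $\hat x$ (Theorem~\ref{th:lower}). For convex $\cC$ the two minima agree, and \eqref{eq:sandwich} is the classical problem. Applied to an epigraph, the result gives global minimization of a star-convex function over a star-shaped set, with the function evaluated only at feasible points (Corollary~\ref{cor:starconvex}). To our knowledge, no polynomial bound was known for any of these problems with nonconvex constraints and an unknown center.

The reduction of \cite{LSV} locates the boundary by bisection along a segment issuing from an interior point. Here such a segment may leave and re-enter the set infinitely often. Our main new idea is to measure the \emph{total length} of its intersection with the set, in the Hilbert metric of the segment. One query gives an unbiased estimate of this length, and the length grows at a definite rate when the far endpoint moves toward a center (Proposition~\ref{pr:key}). We turn this inequality into an ellipsoid-type method with random quadratic cuts. That second step borrows Gaussian smoothing, including the derivative with respect to the width, from \cite{LV}. It also borrows exponential weights with surrogate losses from bandit convex optimization \cite{BLE}, in particular the Gaussian version with quadratic surrogates of Lattimore and Gy\"orgy \cite{LG}. Our proofs use no results from these papers.

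The paper is organized as follows. Section~\ref{sec:prelim} collects notation and auxiliary facts. Section~\ref{sec:star} treats star-shaped sets and proves the key inequality. Section~\ref{sec:problem} states the problem and the assumptions. Section~\ref{sec:alg} contains the algorithm and the upper and lower complexity bounds, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $B(x,r)$ for the closed ball, $\vol$ for Lebesgue measure and $d_{\cC}$ for the distance to a set $\cC$. A \emph{convex body} is a compact convex set with nonempty interior.

We use three standard facts. If $z\sim N(0,I_n)$, $\psi$ is bounded and Lipschitz, and $F:\R^n\to\R^n$ is locally Lipschitz with $F$ and its derivative of polynomial growth, then
\begin{equation}\label{eq:ibp}
 \E\bigl[\nabla\psi(z)^\top F(z)\bigr]=\E\bigl[\psi(z)\bigl(z^\top F(z)-\dv F(z)\bigr)\bigr].
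\end{equation}
By Ville's inequality, a nonnegative supermartingale starting at $1$ ever exceeds a level $a>0$ with probability at most $1/a$. Finally, if $\theta$ is uniform on the unit sphere of $\R^N$, $\|x\|\le1$ and $0<s<1$, then \cite[Lemma~2.2]{Ball}
\begin{equation}\label{eq:cap}
 \PP(\theta^\top x\ge s)\le e^{-Ns^2/2}.
\end{equation}

We close the section with an estimate for small displacements of a convex body. For $x\in\R^n$ and $t>0$, put
\[
 \cA(x,t):=\frac{\cA+tx}{1+t}.
\]
As $t$ increases from $0$ to $\infty$, this set shrinks from $\cA$ to the point $x$.

\begin{lemma}\label{le:overlap}
Let $\cA$ be a convex body containing $B(b,r)$. For all $h,x\in\R^n$ and $t>0$,
\[
 \frac{\vol(\cA\setminus(\cA+h))}{\vol\cA}\le\frac{n\|h\|}{r},
 \qquad
 \frac{\vol(\cA\setminus\cA(x,t))}{\vol\cA}\le nt\,\frac{r+\|x-b\|}{r}.
\]
\end{lemma}
\begin{proof}
For $\lambda\in[0,1]$, the set $K_\lambda:=(1-\lambda)\cA+\lambda b$ satisfies $K_\lambda+B(0,\lambda r)\subset\cA$. Take $\lambda=\|h\|/r$ for the first bound and $\lambda=t\|x-b\|/r$ for the second. Each bound is trivial if $\lambda>1$. In the first case $K_\lambda\subset\cA\cap(\cA+h)$, and $\vol K_\lambda\ge(1-n\lambda)\vol\cA$. In the second case $K_\lambda+t(b-x)\subset\cA$, so $(K_\lambda+tb)/(1+t)$ lies in $\cA(x,t)$. It also lies in $\cA$ by convexity, and its volume is $((1-\lambda)/(1+t))^n\vol\cA\ge(1-n\lambda-nt)\vol\cA$.
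\end{proof}

\section{Star-Shaped Sets}\label{sec:star}

We recall the definition, give some examples, and then prove the inequality on which the algorithm rests.

\begin{definition}
A point $x^*\in\cC$ is a \emph{center} of $\cC\subset\R^n$ if the segment $[x^*,x]$ is contained in $\cC$ for every $x\in\cC$. The \emph{kernel} $\ker\cC$ is the set of centers, and $\cC$ is \emph{star-shaped} if $\ker\cC\ne\varnothing$. A function $f:\cC\to\R$ is \emph{star-convex about} $x^*\in\ker\cC$ if
\begin{equation}\label{eq:starconvex}
 f(\lambda x^*+(1-\lambda)x)\le\lambda f(x^*)+(1-\lambda)f(x),\qquad x\in\cC,\ \lambda\in[0,1].
\end{equation}
\end{definition}

The star-convex functions of \cite{DFU,LV,NP} satisfy \eqref{eq:starconvex} with $\cC$ convex and $x^*$ a global minimizer.

\begin{example}
If some convex sets have a common point $x^*$, then the set of points lying in at least a prescribed number of them has center $x^*$. This includes disjunctive constraints and the systems of linear inequalities with violations considered in \cite{CDV}.
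\end{example}

\begin{example}\label{ex:epi}
A function $f:\cC\to\R$ is star-convex about $x^*$ exactly when $(x^*,f(x^*))$ is a center of its epigraph $\{(x,s):x\in\cC,\ f(x)\le s\}$.
\end{example}

\begin{example}
For any nonnegative Borel function $g$ on the unit sphere, $x^*$ is a center of $\{x^*+s\theta:\|\theta\|=1,\ 0\le s\le g(\theta)\}$. Such a set can have positive volume and empty interior, and a line that misses $x^*$ can meet it in a Cantor set.
\end{example}

Fix a Borel set $\cC$, a convex body $\cA$ and an integer $k\ge1$. A \emph{trial of $\cC$ at $(x,t)$} draws $k$ independent uniform points of $\cA(x,t)$, and \emph{succeeds} if one of them belongs to $\cC$. Its probability of success is
\[
 U(x,t):=1-\bigl(1-u(x,t)\bigr)^k,\qquad u(x,t):=\frac{\vol(\cC\cap\cA(x,t))}{\vol\cA(x,t)}.
\]
For $\Lambda>0$ define
\begin{equation}\label{eq:Phi}
 \Phi(x):=\int_{-\Lambda}^{\Lambda}U(x,e^\tau)\,d\tau .
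\end{equation}
Up to a constant factor, $\tau$ is arc length for the Hilbert metric of the segment from $a\in\cA$ to $x$. So for $k=1$, the number $\Phi(x)$ is an average of truncated Hilbert lengths of the sets $\cC\cap[a,x]$. When $x$ moves toward a center, projection from that center maps the old segment to the new one, preserves membership in $\cC$, and acts on $\tau$ as a translation. This gives item (iii) below.

\begin{proposition}\label{pr:key}
Suppose that $B(b,r)\subset\cA\subset B(0,3R)$ and $\vol(\cC\cap\cA)\ge p\vol\cA$. Then:
\begin{itemize}
\item[(i)] $\Phi$ is Lipschitz continuous with constant $kne^\Lambda/r$;
\item[(ii)] $1-U(x,t)\le(1-p)^k+knt(3R+\|x\|)/r$ for all $x\in\R^n$ and $t>0$;
\item[(iii)] if $x^*\in\ker\cC$ and $\Phi$ is differentiable at $x$, then
\[
 \nabla\Phi(x)^\top(x^*-x)\ge U(x,e^{-\Lambda})-U(x,e^{\Lambda}).
\]
\end{itemize}
\end{proposition}
\begin{proof}
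The map $s\mapsto1-(1-s)^k$ is increasing and $k$-Lipschitz on $[0,1]$. Since
\[
 u(x,t)=\vol\bigl((\cA+tx)\cap(1+t)\cC\bigr)/\vol\cA,
\]
the first bound of Lemma~\ref{le:overlap} shows that $U(\cdot,t)$ is $(knt/r)$-Lipschitz. Integration gives (i). The second bound, together with $\vol\cA(x,t)\le\vol\cA$ and $r+\|b\|\le3R$, gives $u(x,t)\ge p-nt(3R+\|x\|)/r$, and (ii) follows.

For (iii), let $\lambda\in(0,1)$ and $x_\lambda:=\lambda x+(1-\lambda)x^*$. For every $a\in\cA$ and $t>0$,
\[
 \frac{a+tx_\lambda}{1+t}=\frac{1+\lambda t}{1+t}\cdot\frac{a+\lambda tx}{1+\lambda t}+\frac{(1-\lambda)t}{1+t}\,x^* .
\]
The right-hand side is a convex combination, so it lies in $\cC$ whenever $(a+\lambda tx)/(1+\lambda t)$ does. Hence $U(x_\lambda,t)\ge U(x,\lambda t)$. With $\lambda=e^{-s}$ we obtain
\[
 \Phi(x_\lambda)-\Phi(x)\ge\int_{-\Lambda-s}^{-\Lambda}U(x,e^\tau)\,d\tau-\int_{\Lambda-s}^{\Lambda}U(x,e^\tau)\,d\tau .
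\]
The function $U(x,\cdot)$ is continuous, because the indicator of $\cA(x,t)$ depends continuously on $t$ in $L^1$. Divide by $s$ and let $s\downarrow0$.
\end{proof}

Item (iii) plays the part that the gradient inequality \cite[Proposition~3.8]{DFU} plays for smooth star-convex functions. For large $\Lambda$, the first term on its right-hand side is bounded away from zero by (ii), while the second is the probability of finding a point of $\cC$ very close to $x$.

\section{The optimization problem}\label{sec:problem}

Let $n\ge2$. We are given a unit vector $c\in\R^n$, membership oracles for Borel sets $\cC_1,\dots,\cC_m\subset\R^n$, and numbers $0<r\le R$ and $p\in(0,1]$. We assume the following.
\begin{itemize}
\item[\bf(A1)] There is a point $x^*\in\bigcap_{i=1}^m\ker\cC_i$ with $\|x^*\|\le R$. It is not known to the algorithm.
\item[\bf(A2)] For each $i$ we can sample uniformly from a convex body $\cA_i\subset B(0,R)$ that contains a ball of radius $r$ and satisfies $\vol(\cC_i\cap\cA_i)\ge p\vol\cA_i$.
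\end{itemize}
The usual assumption of a known ball inside each set is the case $p=1$. The bodies $\cA_i$ need not meet the kernels or one another, and $\bigcap_i\cC_i$ may consist of $x^*$ alone. Given $\eps>0$, the problem is to find $x_0,x_1,\dots,x_m\in\R^n$ such that
\begin{equation}\label{eq:problem}
 c^\top x_0\le c^\top x^*,\qquad x_i\in\cC_i,\quad\|x_i-x_0\|\le\eps\quad(i=1,\dots,m).
\end{equation}
We work in the real-number model, with exact membership answers and exact sampling from Gaussian and uniform distributions.

We conclude this section with an auxiliary function that combines the objective and the constraints. Set
\begin{equation}\label{eq:par1}
 k:=\Bigl\lceil\frac{\ln(16m)}{p}\Bigr\rceil,\qquad
 \Lambda:=\ln\frac{2000\,mknR}{\min\{r,\eps\}},\qquad
 \kappa:=\frac1{2(m+1)\Lambda}.
\end{equation}
For $i\ge1$, trials of $\cC_i$ use $\cA_i$ and $k$ points. For a level $v\in\R\cup\{+\infty\}$ we add the set $\cC_0:=\{x:c^\top x<v\}$, whose trials use $\cA_0:=B(-2Rc,R)$ and a single point. Let $U_i$ and $\Phi_i$ be the corresponding functions of Section~\ref{sec:star}, and define
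\[
 \varphi_v(x):=\kappa\sum_{i=0}^m\Phi_i(x),\qquad s_v(x):=\prod_{i=0}^mU_i(x,e^\Lambda),\qquad B^*:=B(x^*,Re^{-2\Lambda}).
\]
Thus $\varphi_v(x)\in[0,1]$ is the probability of success of a trial of $\cC_i$ at $(x,e^\tau)$, when $i$ is uniform in $\{0,\dots,m\}$ and $\tau$ is uniform in $[-\Lambda,\Lambda]$.

\begin{proposition}\label{pr:phi}
Assume {\bf(A1)} and {\bf(A2)}, and let $v>c^\top x^*$. Then $\varphi_v$ is Lipschitz continuous and, for all $y\in B^*$ and almost all $x\in\R^n$,
\begin{equation}\label{eq:phi}
 \nabla\varphi_v(x)^\top(y-x)\ge\kappa\Bigl(\frac78-s_v(x)-\frac{\|x\|}{1000R}\Bigr).
\end{equation}
\end{proposition}
\begin{proof}
On $\cA_0$ we have $c^\top x\le-R\le c^\top x^*<v$. So Proposition~\ref{pr:key} applies to $\cC_0$, with $p=1$ and center $x^*$, as well as to the other sets. By \eqref{eq:par1},
\[
 m(1-p)^k\le\frac1{16},\qquad\frac{(m+1)kn}{r}\le\frac{e^\Lambda}{1000R}.
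\]
By item (i) and Rademacher's theorem, all the $\Phi_i$ are differentiable at almost every $x$. At such a point, items (iii) and (ii) give
\begin{align*}
 \kappa^{-1}\nabla\varphi_v(x)^\top(x^*-x)
 &\ge\sum_{i=0}^m\bigl(1-U_i(x,e^\Lambda)\bigr)-\sum_{i=0}^m\bigl(1-U_i(x,e^{-\Lambda})\bigr)\\
 &\ge1-s_v(x)-\frac1{16}-\frac{3R+\|x\|}{1000R}.
\end{align*}
Item (i) also gives $\|\nabla\varphi_v(x)\|\le\kappa e^{2\Lambda}/(1000R)$. Replacing $x^*$ by $y\in B^*$ therefore lowers the left-hand side by at most $1/1000$, and \eqref{eq:phi} follows.
\end{proof}

\section{Quadratic cut algorithm}\label{sec:alg}

The algorithm maintains a strongly convex quadratic function $Q$ and measures progress by
\[
 Z(Q):=\int_{\R^n}e^{-Q(y)}\,dy,
\]
which has a closed form. Every iteration decreases $Z(Q)$ by a fixed factor. On the other hand, until a solution is found, $Q$ is likely to stay small on most of $B^*$, and this bounds $Z(Q)$ from below.

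Given a failure probability $\delta\in(0,1)$, set
\begin{equation}\label{eq:par2}
\begin{gathered}
 \ell:=80+6\ln\frac{mn\Lambda}{\delta},\qquad D:=n+2\ell,\qquad V:=D^2\ell,\\
 \sigma:=\frac1{2\sqrt{D\ell}},\qquad\eta:=\frac{\kappa}{800V},\qquad T:=\Bigl\lceil\frac{24D\Lambda}{\eta\kappa}\Bigr\rceil .
\end{gathered}
\end{equation}
Since $D\le3n\ell$, we have $T\le10^7(mn\Lambda)^3\ell^4$. Moreover, $2\cdot10^7\ell^4\le e^{\ell/2}$ because $\ell\ge80$, and $(mn\Lambda)^3\le\delta e^{\ell/2}$. Together with $T\ge144\sqrt V/\kappa$, this gives
\begin{equation}\label{eq:small}
 2Te^{-\ell}\le\delta,\qquad9\sqrt V e^{-\ell}\le\kappa/16 .
\end{equation}
The updates use the function $P(y):=\|y\|^2/(4R^2)-1$ and, for $z\in\R^n$, the quadratic function
\begin{equation}\label{eq:G}
 G_z(w):=(z^\top w)^2-\|w\|^2-\|z\|^2+n+\beta(z)\,z^\top w,\qquad
 \beta(z):=\frac1\sigma+\sigma\bigl(n+1-\|z\|^2\bigr).
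\end{equation}

\medskip\hrule
\begin{algorithm}{\bf Quadratic cut (QC) algorithm}\label{alg}
\begin{description}
\item[Step 0.] {\it Initialization:} Set $Q_0:=P$ and $j\gets0$.
\item[Step 1.] {\it Confinement:} If $Z(Q_j+P)\le Z(Q_j)/e$, set $X_j:=P$ and go to Step 4. Otherwise compute a point $\mu_j$ and an invertible matrix $S_j$ such that
\[
 Q_j(y)=\min Q_j+\tfrac12\|w_j(y)\|^2,\qquad w_j(y):=S_j^{-1}(y-\mu_j).
\]
\item[Step 2.] {\it Tests:} Perform the following test twice, independently. Draw $z\sim N(0,I_n)$ and put $x=\mu_j+\sigma S_jz$. Draw $x_0$ uniformly from $\cA_0(x,e^\Lambda)$, and run a trial of $\cC_i$ at $(x,e^\Lambda)$ for each $i=1,\dots,m$. If every trial finds a point $x_i\in\cC_i$, record $(x_0,\dots,x_m)$ with \emph{score} $c^\top x_0$. Otherwise the score is $+\infty$. Let $v_j$ be the smaller of the two scores.
\item[Step 3.] {\it Cut:} Independently draw a new $z\sim N(0,I_n)$, a uniform $i\in\{0,\dots,m\}$ and a uniform $\tau\in[-\Lambda,\Lambda]$. Run a trial of $\cC_i$ at $(\mu_j+\sigma S_jz,e^\tau)$, where $\cC_0$ has level $v_j$. Let $Y=1$ if the trial succeeds and $\|z\|^2\le4D$, and $Y=0$ otherwise. Set
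\[
 X_j(y):=\eta\kappa/4-\eta\,Y\,G_z(w_j(y)).
\]
\item[Step 4.] {\it Update:} Set $Q_{j+1}:=\alpha_j(Q_j+X_j)$, where $\alpha_j$ is the largest number in $(0,1]$ for which $\min Q_{j+1}\ge-n/2$.
\item[Step 5.] {\it Stopping rule:} Set $j\gets j+1$. If $j<T$, go to Step 1. Otherwise return the recorded tuple of smallest score, if there is one.
\end{description}
\end{algorithm}
\hrule\medskip

Since $n\ge2$, the bound $\min Q_j\ge-n/2$ holds for $j=0$ as well. An iteration makes at most $3mk$ membership queries and, apart from sampling, $\cO(n^3+mkn)$ arithmetic operations.

\subsection{Iteration-complexity for linear objectives}

We begin with the two properties that motivate \eqref{eq:G}. Averaged over a Gaussian $w$, the function $G_z(w)$ vanishes, so a cut has only a second-order cost in $Z$. Averaged over $z$ against a function $\psi$, it measures the derivative of $\psi$ toward the point $w/\sigma$.

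\begin{lemma}\label{le:G}
The function \eqref{eq:G} has the following properties.
\begin{itemize}
\item[(i)] If $\|z\|^2\le4D$, then $w\mapsto\frac12\|w\|^2-\eta G_z(w)$ is strongly convex, and $\E\,e^{\eta G_z(w)}\le e^{\eta\kappa/8}$ for $w\sim N(0,I_n)$.
\item[(ii)] If $\|w\|^2\le D$ and $z\sim N(0,I_n)$, then $\E\,G_z(w)^2\le36V$. Moreover, $|G_z(w)|\le17D^2$ whenever $\|z\|^2\le4D$.
\item[(iii)] Let $\|w\|^2\le D$, $z\sim N(0,I_n)$ and $q(z):=\max\{0,1+\sigma w^\top z\}$. For every Lipschitz function $\psi:\R^n\to[0,1]$,
\[
 \E\bigl[\psi(z)G_z(w)\mathbf 1_{\{\|z\|^2\le4D\}}\bigr]\ge\E\bigl[q(z)\nabla\psi(z)^\top(w/\sigma-z)\bigr]-\kappa/16 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
If $\|z\|^2\le4D$, then $|\beta(z)|\le1/\sigma+4D\sigma\le2/\sigma=4\sqrt{D\ell}$.

(i) Let $H:=zz^\top-I$, so that $G_z(w)=w^\top Hw-\tr H+\beta(z)z^\top w$. We have $\|2\eta H\|\le8\eta D\le1/2$, which proves strong convexity. The Gaussian integral and the inequality $-\ln(1-s)-s\le s^2$ for $|s|\le1/2$ give
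\begin{align*}
 \ln\E\,e^{\eta G_z(w)}&=-\tfrac12\ln\det(I-2\eta H)-\eta\tr H+\tfrac12\eta^2\beta(z)^2z^\top(I-2\eta H)^{-1}z\\
 &\le2\eta^2\tr(H^2)+\eta^2\beta(z)^2\|z\|^2 .
\end{align*}
Here $\tr(H^2)=(\|z\|^2-1)^2+n-1\le17D^2$ and $\beta(z)^2\|z\|^2\le64V$. The sum is therefore at most $100\eta^2V=\eta\kappa/8$.

(ii) The function $G_z(w)$ is the sum of the four terms
\[
 (z^\top w)^2-\|w\|^2,\qquad n-\|z\|^2,\qquad z^\top w/\sigma,\qquad\sigma(n+1-\|z\|^2)z^\top w .
\]
Their $L^2$ norms are $\sqrt2\|w\|^2$, $\sqrt{2n}$, $\|w\|/\sigma$ and $\sigma\|w\|\sqrt{2n+5}$. These are at most $2D$, $D$, $2D\sqrt\ell$ and $D$, whose sum is at most $6\sqrt V$. If $\|z\|^2\le4D$, then $|z^\top w|\le2D$, and so $|G_z(w)|\le4D^2+5D+8D\sqrt{D\ell}\le17D^2$.

(iii) Apply \eqref{eq:ibp} to $F(z)=q(z)(w/\sigma-z)$. Where $q>0$,
\[
 z^\top F(z)-\dv F(z)=(1+\sigma w^\top z)\Bigl(\frac{w^\top z}{\sigma}-\|z\|^2+n\Bigr)-\|w\|^2+\sigma w^\top z=G_z(w),
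\]
and the left-hand side vanishes almost everywhere on $\{q=0\}$. Hence
\[
 \E\bigl[q(z)\nabla\psi(z)^\top(w/\sigma-z)\bigr]=\E\bigl[\psi(z)G_z(w)\mathbf 1_{\{q(z)>0\}}\bigr].
\]
The variance of $\sigma w^\top z$ is at most $1/(4\ell)$, so $\PP(q(z)=0)\le e^{-2\ell}$. Also
\[
 \PP(\|z\|^2>4D)\le e^{-D}\,\E\,e^{\|z\|^2/4}=2^{n/2}e^{-D}\le e^{-2\ell}.
\]
By (ii) and the Cauchy--Schwarz inequality, exchanging the two indicators changes the expectation by at most $6\sqrt{2V}e^{-\ell}$. This is at most $\kappa/16$ by \eqref{eq:small}.
\end{proof}

The decrease of $Z$ holds whatever the oracles answer.

\begin{lemma}\label{le:volume}
The QC algorithm is well defined, and $Z(Q_{j+1})\le e^{-\eta\kappa/8}Z(Q_j)$ for all $j<T$.
\end{lemma}
\begin{proof}
By Lemma~\ref{le:G}(i) and induction, $Q:=Q_j+X_j$ is a strongly convex quadratic. If the confinement step is taken, then $Z(Q)\le e^{-1}Z(Q_j)$. Otherwise, with the expectation over $w\sim N(0,I_n)$ only,
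\[
 Z(Q)/Z(Q_j)=e^{-\eta\kappa/4}\,\E\,e^{\eta YG_z(w)}\le e^{-\eta\kappa/8}.
\]
It remains to check that the factor $\alpha_j$ does not increase $Z$. If $\alpha_j=1/s<1$, then $\min Q=-sn/2$, and
\[
 \ln Z(\alpha_jQ)-\ln Z(Q)=\tfrac n2(1-s+\ln s)\le0 .\qedhere
\]
\end{proof}

Call iteration $j$ \emph{decisive} if it executes Step 2 and $v_j\le c^\top x^*$. Let $\mathcal F_j$ denote the history before iteration $j$.

\begin{lemma}\label{le:drift}
Assume {\bf(A1)} and {\bf(A2)}, and fix $y\in B^*$. Let $J_j$ be the indicator of the event that $Q_j(y)\le\ell$ and iteration $j$ is not decisive. Then $\E[J_je^{X_j(y)}\mid\mathcal F_j]\le1$.
\end{lemma}
\begin{proof}
We condition on $\mathcal F_j$ throughout and may suppose that $Q_j(y)\le\ell$. If the confinement step is taken, then $X_j(y)=P(y)\le0$, because $\|y\|\le2R$. Suppose that it is not taken, and write $\mu=\mu_j$, $S=S_j$, $\Sigma=SS^\top$, $w=w_j(y)$ and $x=\mu+\sigma Sz$ with $z\sim N(0,I_n)$. Note that
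\[
 \|w\|^2=2\bigl(Q_j(y)-\min Q_j\bigr)\le2\ell+n=D .
\]

We first bound $x$. The condition in Step 1 fails, so
\[
 e^{-2}<\frac{Z(Q_j+P)}{eZ(Q_j)}=\det\Bigl(I+\frac{\Sigma}{2R^2}\Bigr)^{-1/2}\exp\bigl(-\mu^\top(4R^2I+2\Sigma)^{-1}\mu\bigr).
\]
Both factors are at most $1$, and hence both exceed $e^{-2}$. The first gives $2R^2+\tr\Sigma\le2e^4R^2$. The second then gives $\|\mu\|^2\le2(4R^2+2\|\Sigma\|)\le8e^4R^2$. Therefore
\begin{equation}\label{eq:moment}
 \E\|x\|^2\le\|\mu\|^2+\tr\Sigma\le10e^4R^2\le(24R)^2 .
\end{equation}

For any level $v$, let $\bar s(v):=\E\,s_v(x)$. This is the probability that one test of Step 2 has score strictly below $v$. Among three independent tests, the third has a strictly smaller score than both of the others with probability at most $1/3$. Thus
\begin{equation}\label{eq:third}
 \E\,\bar s(v_j)\le1/3 .
\end{equation}

Now condition also on $v_j=v$, where $v>c^\top x^*$. Given $z$, the trial of Step 3 succeeds with probability $\psi(z):=\varphi_v(\mu+\sigma Sz)$, and $\nabla\psi(z)^\top(w/\sigma-z)=\nabla\varphi_v(x)^\top(y-x)$ almost everywhere. Lemma~\ref{le:G}(iii) and Proposition~\ref{pr:phi} give
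\[
 \E[YG_z(w)]\ge\kappa\,\E\Bigl[q(z)\Bigl(\frac78-s_v(x)-\frac{\|x\|}{1000R}\Bigr)\Bigr]-\frac\kappa{16}.
\]
We have $\E\,q\ge1$. Since $\sigma\|w\|\le1/(2\sqrt\ell)\le1/16$, we also have $\E[q\,s_v(x)]\le\bar s(v)+1/16$ and $\E\,q^2\le4$. By \eqref{eq:moment}, $\E[q\|x\|]\le48R\le1000R/16$. Consequently,
\[
 \E[YG_z(w)]\ge\kappa\bigl(11/16-\bar s(v)\bigr).
\]
By Lemma~\ref{le:G}(ii), $|X_j(y)|\le1$ and $\E\,X_j(y)^2\le\eta^2(\kappa/4+6\sqrt V)^2\le49\eta^2V\le\eta\kappa/16$. Using $e^s\le1+s+s^2$ for $|s|\le1$, we conclude that
\[
 \E\bigl[J_je^{X_j(y)}\bigm|v_j=v\bigr]\le1+\eta\kappa\Bigl(\frac14-\frac{11}{16}+\bar s(v)+\frac1{16}\Bigr)=1+\eta\kappa\Bigl(\bar s(v)-\frac38\Bigr).
\]
This bound also holds for $v\le c^\top x^*$, since then $J_j=0$ and the right-hand side is positive. Averaging over $v_j$ and using \eqref{eq:third} completes the proof.
\end{proof}

We can now prove the main result. The notation $\tO$ hides powers of $\ell$.

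\begin{theorem}\label{th:main}
Assume {\bf(A1)} and {\bf(A2)}. With probability at least $1-\delta$, the QC algorithm returns a solution of problem~\eqref{eq:problem}. It performs $T=\cO(m^2(n+\ell)^3\ell\Lambda^3)$ iterations, and the number of membership queries is at most
\[
 3mkT=\tO\Bigl(\frac{m^3n^3}{p}\,\ln^3\frac{mnR}{p\min\{r,\eps\}}\Bigr).
\]
\end{theorem}
\begin{proof}
The counts follow from \eqref{eq:par1} and \eqref{eq:par2}. In a recorded tuple, $x_i=(a_i+e^\Lambda x)/(1+e^\Lambda)$ with a common $x$ and with $a_i\in\cA_i$. Hence $\|x_i-x_0\|\le4Re^{-\Lambda}\le\eps$. So the output solves \eqref{eq:problem} if some iteration is decisive. Let $\mathcal N$ be the event that none is. We must show that $\PP(\mathcal N)\le\delta$.

We claim that, for each $y\in B^*$,
\begin{equation}\label{eq:claim}
 \PP\bigl(\mathcal N\text{ and }Q_T(y)>\ell\bigr)\le Te^{-\ell}.
\end{equation}
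On this event, let $j$ be the first index with $Q_j(y)>\ell$, and let $i<j$ be the last earlier index with $Q_i(y)\le0$. Such an index exists because $Q_0(y)\le0$. For $i\le h<j$ we have $J_h=1$ and $Q_{h+1}(y)>0$. As $\alpha_h\in(0,1]$, the latter implies $Q_{h+1}(y)\le Q_h(y)+X_h(y)$. Summing over $h$, we get
\[
 \prod_{h=i}^{j-1}J_he^{X_h(y)}>e^\ell .
\]
For each fixed $i$, these products, indexed by $j\ge i$, form a nonnegative supermartingale starting at $1$, by Lemma~\ref{le:drift}. Ville's inequality and a union bound over $i\in\{0,\dots,T-1\}$ prove \eqref{eq:claim}.

The ball $B^*$ contains a cube of side $2Re^{-2\Lambda}/\sqrt n$, and $Z(Q_0)=e(4\pi R^2)^{n/2}$. Since $\sqrt{\pi n}\le e^\Lambda$, it follows that $Z(Q_0)\le e^{1+3n\Lambda}\vol B^*$. By Lemma~\ref{le:volume} and the choice of $T$, every run satisfies
\[
 Z(Q_T)\le e^{1+3n\Lambda-3D\Lambda}\vol B^*\le\tfrac12e^{-\ell}\vol B^* .
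\]
Thus, in every run, $Q_T>\ell$ on at least half of $B^*$. Averaging \eqref{eq:claim} over $y\in B^*$ gives $\PP(\mathcal N)/2\le Te^{-\ell}$, and \eqref{eq:small} finishes the proof.
\end{proof}

For $m=1$, the point $\hat x=x_1$ is exactly feasible and satisfies $c^\top\hat x\le c^\top x^*+\eps$. The algorithm does not depend on $x^*$, so we may choose the best center, and we obtain \eqref{eq:sandwich}.

\subsection{Iteration-complexity for star-convex objectives and feasibility}

We now derive the two consequences announced in the introduction.

\begin{corollary}\label{cor:starconvex}
Let $\cC\subset\R^n$ be a Borel set, and let $f:\cC\to\R$ be a Borel function that is star-convex about $x^*\in\ker\cC$, where $\|x^*\|\le R$ and $|f(x^*)|\le M$ with $R$ and $M$ known. Suppose that $\{x\in\cC:f(x)\le M\}$ occupies at least a fraction $p$ of a known ball $\cA\subset B(0,R)$ of radius $r$. Then, with probability at least $1-\delta$, one can find $x\in\cC$ with $f(x)\le f(x^*)+\eps$, using
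\[
 \tO\Bigl(\frac{n^3}{p}\,\ln^3\frac{2n(R+M)}{p\min\{r,\eps\}}\Bigr)
\]
membership queries to $\cC$ and evaluations of $f$ at points of $\cC$. In particular, if $x^*$ minimizes $f$ on $\cC$, then $x$ is a global $\eps$-minimizer.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:main} in $\R^{n+1}$ to the epigraph, with $m=1$, $c=e_{n+1}$, the body $\cA\times[M,M+2r]$, and $3R+M$ in place of $R$. Assumption {\bf(A1)} holds by Example~\ref{ex:epi}, and {\bf(A2)} holds by hypothesis. We obtain a point $(x,s)$ of the epigraph with $f(x)\le s\le f(x^*)+\eps$. A query to the epigraph costs one query to $\cC$ and, if the answer is positive, one evaluation of $f$.
\end{proof}

For $\cC=\R^n$, a polynomial bound is due to Lee and Valiant \cite{LV}, who also allow inexact evaluations and return a Gaussian distribution of near-minimizers. They require $|f|$ to be bounded on the whole ball $B(0,10nR)$, which excludes constraints. Corollary~\ref{cor:starconvex} needs an upper bound on $f$ only on part of one small ball.

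\begin{corollary}\label{cor:feas}
Assume {\bf(A1)} and {\bf(A2)}, and let $f=\sum_{i=1}^m\omega_id_{\cC_i}^2$ with $\omega_i\ge0$ and $\sum_i\omega_i=1$, as in \cite[Example~3.7]{DFU}. With the number of queries in Theorem~\ref{th:main} and with probability at least $1-\delta$, one can find $x_0$ with $f(x_0)\le\eps^2$, together with points of the sets $\cC_i$ that certify this bound.
\end{corollary}
\begin{proof}
For any $c$, a solution of \eqref{eq:problem} satisfies $d_{\cC_i}(x_0)\le\|x_0-x_i\|\le\eps$ for all $i$.
\end{proof}

\subsection{Lower complexity bounds}

We finally show that neither minimum in \eqref{eq:sandwich} can be computed efficiently, that the function minimized in Corollary~\ref{cor:feas} cannot be evaluated efficiently, and that randomization is necessary. The statement about $\min_{\cC}c^\top x$ is an oracle counterpart of the NP-hardness result in \cite{CDV}. The generic choice of the center in the proof of (ii) follows \cite[Example~1.5]{LV}.

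\begin{theorem}\label{th:lower}
Let $n\ge3$ and $c=e_n$. Consider the compact star-shaped sets $\cC\subset B(0,4)$ that occupy at least half of $B(0,1/2)$.
\begin{itemize}
\item[(i)] Fix one of the quantities $\min_{x\in\cC}c^\top x$, $\ \min_{x\in\ker\cC}c^\top x$ and $d_{\cC}(-10c)$. A randomized algorithm that estimates it within $1/4$, with probability at least $2/3$ on every such set, needs at least $\frac13e^{(n-1)/50}$ membership queries in the worst case.
\item[(ii)] A deterministic algorithm that returns $\hat x\in\cC$ with $c^\top\hat x\le\min_{x\in\ker\cC}c^\top x+1$ on every such set needs at least $e^{(n-1)/50}$ membership queries in the worst case.
\end{itemize}
\end{theorem}
\begin{proof}
Put $B:=B(0,1)$ and $\gamma:=e^{-(n-1)/50}$. Let $\theta$ be uniform on the unit sphere of $\R^{n-1}$, and define
\[
 \xi:=(\theta,-1)/\sqrt2,\qquad K:=\bigl\{x\ne0:\xi^\top x\ge\tfrac{\sqrt3}2\|x\|\bigr\},\qquad W:=\conv\bigl(\tfrac12B\cup\{4\xi\}\bigr).
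\]
A unit vector $(x',x_n)\in K$ satisfies $\theta^\top x'\ge\sqrt{3/2}-1>1/5$. By \eqref{eq:cap}, any fixed point belongs to $K$ with probability at most $\gamma$. Every point of $W$ is within distance $1/2$ of the ray through $\xi$, so $W\setminus B\subset K$.

(i) The sets $B^+:=B\cup W$ and $B^-:=B\setminus\operatorname{int}K$ have center $0$, belong to the class, and agree with $B$ outside $K$. On $B$ the three quantities are $-1$, $-1$ and $9$. Since $4\xi\in B^+$, we have $\min_{B^+}c^\top x\le-2\sqrt2$ and $d_{B^+}(-10c)<8$.

We next show that $\ker B^-\subset-\overline K$. Suppose that $y\in\ker B^-$ and $-y\notin\overline K$. For small $s>0$, the point $y':=(3s\xi-y)/2$ is close to $-y/2$ and so belongs to $B^-$. Then $s\xi=\frac23y'+\frac13y\in B^-$, a contradiction. Nonzero vectors of $-\overline K$ make an angle of at most $75^\circ$ with $c$, and hence $\min_{\ker B^-}c^\top x=0$.

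Thus each quantity changes by at least $1$ when $B$ is replaced by the appropriate set $B^\pm$. Run an algorithm making at most $N$ queries on $B$. With probability at least $2/3-N\gamma$, over its own randomness and $\theta$, it answers correctly and never queries $K$. In that case it gives the same answer on $B^\pm$, where the answer is wrong. Hence $2/3-N\gamma\le1/3$.

(ii) Let $F$ be the set of points queried when the input is $B$, and suppose that $|F|\gamma<1$. With positive probability $F\cap K=\varnothing$, and almost surely $4\xi$ lies on no line through two points of $F$. Fix $\theta$ with both properties, and set
\[
 \cC:=W\cup\bigcup_{x\in F\cap B}[x,4\xi].
\]
This set belongs to the class, has center $4\xi$, and satisfies $\cC\cap F=B\cap F$. The algorithm therefore returns the same point $\hat x$ on $\cC$ as on $B$. Since $\hat x\in B$, we have $c^\top\hat x\ge-1>-2\sqrt2+1=c^\top(4\xi)+1$, a contradiction.
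\end{proof}

\begin{remark}
The factor $1/p$ in Theorem~\ref{th:main} is necessary even for convex sets. If $\cC$ is a random one of $\lfloor1/p\rfloor$ disjoint slabs of equal volume partitioning a cube $\cA$, then returning any point of $\cC$ with probability $2/3$ takes $\Omega(1/p)$ queries as $p\to0$.
\end{remark}

\section{Conclusions}\label{sec:concl}

We showed that polynomial-time optimization from membership queries extends from convex bodies to star-shaped sets with an unknown center, provided that the algorithm is randomized and its output is compared with the kernel. Neither proviso can be removed. As a result, convexity along the segments through one minimizer, of both the objective and the constraints, is enough for global optimization with a polylogarithmic dependence on the accuracy. No gradients, projections or linear minimization oracles are needed. We have not shown that the cubic exponents in Theorem~\ref{th:main} are optimal, and we have not treated finite-precision oracles. Both are natural questions for further work.

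\end{document}
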